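# Which Regularizers Compose with Generalized Singular Value Thresholding?

Claude

*Autonomous unpublished manuscript*

### Abstract

Generalized Singular Value Thresholding (GSVT) is the proximal operator of a possibly nonconvex penalty $g$ on the singular values. We ask for which convex regularizers $\phi$ the problem

$$\min_X\ \sum_{i=1}^m g(\sigma_i(X))+\phi(X)+\frac12\|X-B\|_F^2$$

is solved by the proximal operator of $\phi$ followed by GSVT. We prove that if this works for the nuclear norm at one threshold, then it works for every $g$, and we determine all such finite $\phi$. For vectors the class is large, and includes total variation on any graph. For matrices of size at least $2\times3$ it is rigid. Up to an affine term, it consists of the convex weighted nuclear norms and, for square matrices, one more term involving the sign of the determinant. No invariance or smoothness of $\phi$ is assumed. The rigidity extends to constraints and to Jordan triple systems of matrices, and it fails exactly on summands of real rank one. As a consequence, we find all compact convex sets of matrices whose nearest points are the same in every unitarily invariant norm.

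## Introduction

A low rank matrix often has a second structure. It may be sparse, piecewise constant, nonnegative or Hankel. Low rank alone is well served by thresholding. For $X\in\mathbb R^{m\times n}$ with $m\le n$, let $G(X)=\sum_i g(\sigma_i(X))$. Lu et al. (2015) showed that a minimizer of $G(X)+\frac12\|X-B\|_F^2$ is

$$T_g(B)=U\,\mathrm{Diag}\big(\tau_g(\sigma(B))\big)V^T,\tag{1}$$

where $B=U\,\mathrm{Diag}(\sigma(B))V^T$ is an SVD and $\tau_g$ is the scalar proximal operator of $g$. Their key observation is that $\tau_g$ is monotone whether or not $g$ is convex. The case $g(x)=\lambda x$ is Singular Value Thresholding (SVT) (Cai, Candès, and Shen 2010).

If the second structure is encoded by a closed proper convex function $\phi$, each proximal gradient step requires solving

$$\min_X\ F(X)=G(X)+\phi(X)+\frac12\|X-B\|_F^2.\tag{2}$$

This problem can be nonconvex and is not separable. The obvious candidate for its solution is

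$$X^*=T_g(\mathbf{Prox}_\phi(B)).\tag{3}$$

We call $\phi$ *compatible* with $g$ if (3) is a global solution of (2) for every $B$. Since (1) needs almost nothing from $g$, it is natural to ask what (3) needs from $\phi$.

For vectors, such formulas are well known. The fused lasso is solved by total variation denoising followed by soft thresholding (Friedman et al. 2007). This extends to Lovász extensions of submodular functions (Bach 2011; Yu 2013), a family with exponentially many parameters. For matrices, (3) can fail. Take $g(x)=x$, $\phi(X)=\sum_{ij}|X_{ij}|$ and

$$B=\begin{bmatrix}4&3\\3&0\end{bmatrix},\qquad X^*=\begin{bmatrix}2.4&1.2\\1.2&0.6\end{bmatrix},\qquad \widehat X=\begin{bmatrix}2.4&0.9\\0.9&0\end{bmatrix}.$$

Here $X^*$ is given by (3), but $F(\widehat X)=12.89<13.1=F(X^*)$.

The closest earlier work is that of Yu (2013). For general convex summands he gave conditions for the proximal operator of a sum to be a composition, including the sufficient condition $\partial\phi(Y)\subset\partial\phi(T_g(Y))$; see also Adly, Bourdin, and Caubet (2019). Such conditions test a given $\phi$, but do not tell us which matrix regularizers exist. On the dual side, convex sets of vectors with norm-independent nearest points were characterized by Kruglyak and Setterqvist (2016), and related to submodularity by Kirisits, Scherzer, and Setterqvist (2019). For matrices, Noferini and Poloni (2026) give a majorization criterion for unitarily invariant sets. Matrix analogues of the Lovász extension were studied by Cerreia-Vioglio et al. (2018), and in the invariant case by Nagisa and Watatani (2021).

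This work shows that invariance is forced. We first prove that compatibility is equivalent to a layer formula. Our main theorem then says that a convex function obeying this formula is rotation invariant up to a linear term. To our knowledge this rigidity is new. It is similar in spirit to the theorems of Gleason (1957) and of Kleiner and Leeb (2006), which also fail in rank one, though we use neither. We also treat the opposite order of composition. Table 1 lists some consequences.

Table 1: Compatibility with SVT, equivalently with every GSVT ($m\ge2$, $n\ge3$).

| Regularizer or constraint | Compatible |
|---|---|
| Spectral, Ky Fan and convex weighted nuclear norms | yes |
| $\sum_{i<m}\sigma_i(X)+\mathrm{sgn}(\det X)\sigma_m(X)$, for $m=n$ | yes |
| Entrywise $\ell_1$, $\ell_{2,1}$, total variation, Frobenius norm | no |
| Symmetric, circulant, positive semidefinite | yes |
| Nonnegative, Hankel | no |

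## Compatible Regularizers

### Problem Reformulation

A *penalty* is a lower semicontinuous function $g:[0,\infty)\to[0,\infty)$ with $g(0)=0$. Let $\tau_g(b)$ be the largest minimizer of $g(x)+\frac12(x-b)^2$ over $x\ge0$. Clearly $\tau_g(0)=0$.

**Lemma 1.** *(Lu et al. 2015, Theorems 1 and 2) The function $\tau_g$ is nondecreasing, and $T_g(B)$ minimizes $G(X)+\frac12\|X-B\|_F^2$.*

The *layers* of $X=\sum_i\sigma_iu_iv_i^T$ are the partial isometries

$$W_t(X)=\sum_{\sigma_i>t}u_iv_i^T,\qquad t\ge0.$$

There are finitely many of them, and $X=\int_0^\infty W_t(X)\,dt$. We call $\phi$ *layered* if it is closed and sublinear, $\phi(0)=0$, and

$$\phi(X)=\int_0^\infty\phi(W_t(X))\,dt\quad\text{for all }X.\tag{4}$$

The inequality $\le$ in (4) holds for every sublinear function.

**Theorem 1.** *For a closed proper convex $\phi$, the following are equivalent.*

*(a) $\phi$ is compatible with $g(x)=\lambda x$ for some $\lambda>0$.*

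*(b) $\phi(0)$ is finite and $\phi-\phi(0)$ is layered.*

*(c) $\phi$ is compatible with every penalty.*

*Proof.* (c)⇒(a) is trivial.

(b)⇒(c). This is Yu's argument combined with Lemma 1. Assume $\phi(0)=0$. Let $Y=\mathbf{Prox}_\phi(B)$ and $Z=B-Y\in\partial\phi(Y)$. The function $\psi=\phi-\langle Z,\cdot\rangle$ is layered and nonnegative, and $\psi(Y)=0$. So $\psi$ vanishes on every layer of $Y$. Since $\tau_g$ is monotone, $T_g(Y)$ is a nonnegative combination of these layers, and so $\psi(T_g(Y))=0$. Up to a constant,

$$F(X)=\Big[G(X)+\tfrac12\|X-Y\|_F^2\Big]+\psi(X),$$

and $T_g(Y)$ minimizes both terms.

(a)⇒(b). Let $S$ be SVT with threshold $\lambda$. Write $R\perp\!\!\!\perp X$ if $R^TX=0$ and $XR^T=0$. Recall that $\partial\|X\|_*$ consists of the matrices $W_0(X)+R$ with $R\perp\!\!\!\perp X$ and $\sigma_1(R)\le1$. Let $\phi^\infty$ be the recession function of $\phi$. It is closed and sublinear, and $\phi^\infty\ge\langle Z,\cdot\rangle$ for every subgradient $Z$ of $\phi$ (Rockafellar 1970, §8). We first prove two facts about any pair $Z\in\partial\phi(Y)$.

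(i) *Let $W=W_0(Y)$. Then $Z\in\partial\phi(Y+sW)$ for all $s\ge0$, and hence $\phi^\infty(W)=\langle Z,W\rangle$.*

For $B=Y+\lambda W+Z$, the unique solution of (2) is $Y$. Thus $S(\mathbf{Prox}_\phi(B))=Y$, so $\mathbf{Prox}_\phi(B)=Y+\lambda W+R$ with $R\perp\!\!\!\perp Y$. Then $Z-R\in\partial\phi(Y+\lambda W+R)$. Monotonicity of $\partial\phi$ gives
$$0\le\langle-R,\lambda W+R\rangle=-\|R\|_F^2 .$$
So $Z\in\partial\phi(Y+\lambda W)$. Now iterate, and use the convexity of $\{X:Z\in\partial\phi(X)\}$.

(ii) *Some $Z'\in\partial\phi(S(Y))$ satisfies $Z'-Z\perp\!\!\!\perp S(Y)$.*

The matrix $X=S(Y)$ solves (2) for $B=Y+Z$. So $Y+Z-X=A+Z'$ with $A\in\lambda\partial\|X\|_*$ and $Z'\in\partial\phi(X)$. Since $Y-X\in\lambda\partial\|X\|_*$ too, the claim follows.

Given $t\ge0$, choose $s\ge0$ and an integer $j\ge1$ with $t+s=j\lambda$. Then $X=S^j(Y+sW_0(Y))$ satisfies $W_0(X)=W_t(Y)$. By (i) and $j$ uses of (ii), some $Z'\in\partial\phi(X)$ has $Z'-Z\perp\!\!\!\perp X$. Applying (i) at $X$ gives $\phi^\infty(W_t(Y))=\langle Z,W_t(Y)\rangle$. For large $t$ we have $X=0$, so $\phi(0)$ is finite. Moreover,

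$$\langle Z,Y\rangle\le\phi^\infty(Y)\le\int_0^\infty\phi^\infty(W_t(Y))\,dt=\langle Z,Y\rangle.\tag{5}$$

Assume $\phi(0)=0$, so that $\phi\le\phi^\infty$. Let $Y$ lie in the relative interior of $\mathrm{dom}\,\phi$. Then so does $sY$ for $0<s\le1$, and by (5) the function $s\mapsto\phi(sY)$ has slope $\phi^\infty(Y)$ on this interval. Hence $\phi(Y)=\phi^\infty(Y)$.

Any $Y\in\mathrm{dom}\,\phi$ is a limit of relative interior points $Y_k$ with $\phi(Y_k)\to\phi(Y)$. Lower semicontinuity of $\phi^\infty$ therefore gives $\phi=\phi^\infty$ everywhere. By (5), formula (4) holds at each $Y_k$. Since $W_t(Y_k)\to W_t(Y)$ for all but finitely many $t$, Fatou's lemma gives $\ge$ in (4) at $Y$. Outside the domain, both sides of (4) are infinite by sublinearity. □

For norms, replacing SVT by a particular nonconvex penalty allows nothing new.

**Proposition 1.** *Let $\phi$ be finite and sublinear. If $\phi$ is compatible with one penalty $g$ such that $\tau_g(b)=0$ for some $b>0$, then $\phi$ is layered.*

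The hypothesis holds for every nonzero concave penalty, because such a penalty is at least $c\min(x,1)$ for some $c>0$. This covers the rank, $\ell_p$, SCAD, Logarithm, MCP, Geman and Laplace penalties. All proofs omitted from the main text are in the supplementary material.

### Rigidity of Layered Functions

The domain of a layered function is a convex cone containing the layers of its elements. So it is closed under $X\mapsto XX^TX$. This map is polynomial, so the span of the domain is closed under it too. We assume slightly more.

**Assumption 1.** *The span $J$ of $\mathrm{dom}\,\phi$ is a Jordan triple system, that is, $XY^TZ+ZY^TX\in J$ for all $X,Y,Z\in J$.*

This holds for $\mathbb R^{m\times n}$, and for symmetric, skew-symmetric, block diagonal and block circulant matrices. It also holds for complex and quaternion matrices, rectangular or Hermitian, written in real form.

Identify $X\in J$ with $\begin{bmatrix}0&X\\X^T&0\end{bmatrix}$ and let $\mathfrak k=[J,J]$. By Assumption 1, $\mathfrak k\oplus J$ is a Lie algebra closed under transposition. We use its standard structure theory (Helgason 1978; Knapp 2002, Ch. VI).

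The algebra $\mathfrak k$ generates a compact connected group $\Gamma$, which acts on $J$ by maps $X\mapsto PXQ^T$ with $P,Q$ orthogonal. There is an orthogonal decomposition

$$J=J_0\oplus J_1\oplus\dots\oplus J_p,$$

where $J_0$ is central and the spaces $[J_a,J_a]\oplus J_a$, $a\ge1$, are the simple ideals. The corresponding subgroup $\Gamma_a$ acts irreducibly on $J_a$, which has dimension at least two, and trivially on the other summands. The *real rank* of $J_a$ is the dimension of a maximal commuting subspace of $J_a$. Write $X_a$ for the component of $X$ in $J_a$.

Let $J'$ be the sum of the $J_a$, $a\ge1$, of real rank at least two, and let $\Gamma'$ be the product of their groups.

**Theorem 2.** *Let $\phi$ be layered and satisfy **Assumption 1**. Then there is $C\in J'$ such that $\phi-\langle C,\cdot\rangle$ is $\Gamma'$-invariant on $J$. In particular, $\mathrm{dom}\,\phi$ is $\Gamma'$-invariant.*

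*In contrast, if $J_a$ has real rank one, then every closed sublinear function of $X_a$, extended by $+\infty$ outside $J$, is layered.*

For the full matrix space the answer is explicit.

**Theorem 3.** *Let $2\le m\le n$ and $n\ge3$. Let $\phi$ be closed and convex, and suppose its domain has nonempty interior. Then $\phi$ satisfies the conditions of Theorem 1 if and only if*

$$\phi(X)=\phi(0)+\langle C,X\rangle+\sum_{i=1}^mw_i\sigma_i(X)+\theta\,\mathrm{sgn}(\det X)\,\sigma_m(X),\tag{6}$$

*where $w_1\ge\dots\ge w_{m-1}\ge w_m+|\theta|$ and $w_m\ge0$. If $m<n$, then $\theta=0$ and the last term is absent.*

*Proof.* Here $\mathfrak k\oplus J=\mathfrak{so}(m,n)$ is simple of real rank $m$, and $\Gamma'=SO(m)\times SO(n)$. By Theorem 2, some $\phi_0=\phi-\phi(0)-\langle C,\cdot\rangle$ is layered and invariant. The interior of its domain is an invariant convex cone. It contains the group average of each of its points, which is $0$. So $\phi_0$ is finite.

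The partial isometries of rank $k$ form one orbit, except that they form two when $k=m=n$. Hence (4) gives (6) for some real $w_i$ and $\theta$. The inequalities follow from convexity on diagonal matrices across the hyperplanes $x_i=x_{i+1}$, $x_{m-1}=-x_m$ and $x_m=0$.

Conversely, each nonconstant term of (6) satisfies (4). For $m<n$, convexity follows from von Neumann's trace inequality. For $m=n$ and $d_1\ge\dots\ge d_{m-1}\ge|d_m|$, Miranda and Thompson (1993) proved that

$$\max_{P,Q\in SO(m)}\langle P\,\mathrm{Diag}(d)Q^T,X\rangle=\sum_{i<m}d_i\sigma_i(X)+d_m\,\mathrm{sgn}(\det X)\,\sigma_m(X).$$

So $\phi_0$ is the maximum of the two support functions given by $d=(w_1,\dots,w_{m-1},\theta\pm w_m)$. □

The size restriction is necessary. For $m=1$, every closed sublinear function is layered. The $2\times2$ matrices split into multiples of rotations and multiples of reflections, and both summands have real rank one.

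### The Opposite Order

For vectors, soft thresholding can also come first, as in the sparse group lasso. For matrices this too forces invariance.

**Theorem 4.** *Let $2\le m\le n$ and $n\ge3$, let $\phi$ be finite and convex, and let $g(x)=\lambda x$ with $\lambda>0$. If $\mathbf{Prox}_\phi(T_g(B))$ solves (2) for every $B$, then $\phi$ is invariant under $SO(m)\times SO(n)$. For $m<n$, this order is exact if and only if $\phi$ depends only on the singular values.*

## Algorithm

For $\theta=0$, the proximal operator of (6) reduces to that of the sorted $\ell_1$-norm (Bogdan et al. 2015). Theorem 1 then gives a global solution of (2) for any penalty.

**Algorithm 1:** A solver for (2), with $\phi$ as in (6) and $\theta=0$.

1. Compute an SVD $B-C=U\,\mathrm{Diag}(\sigma)V^T$.
2. Project $\sigma-w$ onto $\{y:y_1\ge\dots\ge y_m\ge0\}$, by pooling adjacent violators and taking positive parts. Call the result $y$.
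3. Return $U\,\mathrm{Diag}(\tau_g(y))V^T$.

The cost is one SVD, $O(m)$ operations for pooling, and at most $m$ scalar problems. When $g$ is concave with convex gradient, these can be solved by the fixed point iteration of Lu et al. (2015). Steps 1 and 2 do not depend on $g$.

## Applications

### Constraints and Fusion Penalties

A closed convex set is called compatible if its indicator function satisfies the conditions of Theorem 1.

**Corollary 1.** *Let $2\le m\le n$ and $n\ge3$.*

*(1) A subspace is compatible if and only if it is closed under $X\mapsto XX^TX$.*

*(2) No proper subset of $\mathbb R^{m\times n}$ with nonempty interior is compatible.*

*(3) Exactly five sets of symmetric $n\times n$ matrices with nonempty interior in that space are compatible: the whole space, the cones $\{\lambda_n\ge0\}$ and $\{\lambda_{n-1}+\lambda_n\ge0\}$, and their negatives. Here $\lambda_1\ge\dots\ge\lambda_n$ are the eigenvalues.*

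*(4) On block diagonal matrices with two $m\times n$ blocks, a finite convex fusion penalty $\psi(X_1-X_2)$ is compatible with SVT only if it is affine.*

By part (4), the fused lasso formula has no analogue for low rank matrices, whichever norm is used for the fusion.

### Matrix Nearness Problems

Call a set $K$ *universal* if, for every $B$, some point of $K$ is nearest to $B$ in all unitarily invariant norms at once. By Mirsky's theorem, the matrices with prescribed singular values form a universal set. We obtain a converse.

**Corollary 2.** *Let $2\le m\le n$ and $n\ge3$. The support function of every compact universal set, convex or not, has the form (6). Every compact convex set with such a support function is universal. In particular, for $m<n$, the compact convex universal sets are exactly*

$$C+\Big\{Z:\ \sum_{i\le k}\sigma_i(Z)\le\sum_{i\le k}w_i\ \text{ for }k=1,\dots,m\Big\},\qquad w_1\ge\dots\ge w_m\ge0 .$$

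## Conclusions

GSVT places almost no condition on the penalty, but composing with it places a strong condition on the second regularizer. Compatibility with one SVT implies compatibility with every GSVT. Outside real rank one, it also implies invariance up to a linear term.

Two cases remain open. A real subspace can be closed under $X\mapsto XX^TX$ without satisfying Assumption 1. Theorem 1 covers domains spanning such subspaces, but Theorem 2 does not. Also, for nonconvex universal sets we determine only the convex hull.

# Supplementary Material

## 1 Proof of Proposition 1

Define the finite convex function
$$\Psi(B)=\max_X\Big\{\langle B,X\rangle-G(X)-\tfrac12\|X\|_F^2\Big\},$$
and define $\Theta$ in the same way with $G+\phi$ in place of $G$. In both cases, maximizers are subgradients.

Let $Z\in\partial\phi(Y)$. By sublinearity, $\mathbf{Prox}_\phi(Z+sY)=sY$ for $s\ge0$. So $T_g(sY)$ is a maximizer for both $\Theta(Z+sY)$ and $\Psi(sY)$. These two convex functions of $s$ share the subgradient $\langle T_g(sY),Y\rangle$ at every $s\ge0$, and both vanish at $s=0$. Hence they are equal, which means that

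$$\phi(T_g(sY))=\langle Z,T_g(sY)\rangle\quad\text{for all }s\ge0.\tag{7}$$

Let $b=\sup\{x:\tau_g(x)=0\}$. It is positive by hypothesis, and finite because $g$ is finite. Fix $X=\sum_i\sigma_iE_i$ with $E_i=u_iv_i^T$, and fix $\varepsilon>0$. Put $y_{m+1}=0$ and $y_m=1$. For $k=m,\dots,1$ in turn, do the following.

- Choose $s_k$ with $s_ky_{k+1}<b<s_ky_k$ such that the monotone function $\tau_g$ is continuous at $s_ky_k$.
- Choose an open interval $I_k$ with left endpoint $y_k$, contained in $I_{k+1}$ if $k<m$, on which $\tau_g(s_ky)\le(1+\varepsilon)\tau_g(s_ky_k)$.
- If $k>1$, choose $y_{k-1}\in I_k$.

For $Y=\sum_iy_iE_i$, the matrix $T_g(s_kY)$ is a positive multiple of $\sum_{i\le k}c_iE_i$ with $1\le c_i\le1+\varepsilon$. Apply (7) and let $\varepsilon\to0$. Since $\partial\phi(0)$ is compact, some $Z\in\partial\phi(0)$ satisfies
$$\phi(E_1+\dots+E_k)=\langle Z,E_1+\dots+E_k\rangle\quad\text{for all }k.$$
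Therefore $\phi(X)\ge\langle Z,X\rangle=\int_0^\infty\phi(W_t(X))\,dt$. □

## 2 Proof of Theorem 2

Interiors, normals and subgradients in this section are taken in $J$.

### 2.1 Roots and Cells

Write $\xi X=[\xi,X]$ for $\xi\in\mathfrak k$ and $X\in J$. Fix a maximal commuting subspace $\mathfrak a\subset J$, so that $\Gamma\mathfrak a=J$. Let $\Sigma$ be the set of indivisible positive restricted roots. No two of them are proportional. Merging the root spaces of $\alpha$ and $2\alpha$, we have orthogonal decompositions

$$J=\mathfrak a\oplus\bigoplus_{\alpha\in\Sigma}\mathfrak p_\alpha,\qquad\mathfrak k=\mathfrak m\oplus\bigoplus_{\alpha\in\Sigma}\mathfrak k_\alpha,$$

with these standard properties.

- **(R1)** $\mathfrak m\mathfrak a=0$, and $\mathfrak m$ preserves each $\mathfrak k_\alpha$ and $\mathfrak p_\alpha$.
- **(R2)** For $\xi\in\mathfrak k_\alpha$ and $H\in\mathfrak a$, we have $\xi H=\alpha(H)\xi^\sharp$, where $\xi\mapsto\xi^\sharp$ is an isomorphism onto $\mathfrak p_\alpha$.
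- **(R3)** $\mathfrak k_\alpha\mathfrak p_\alpha\subset\mathfrak a+\mathfrak p_\alpha$. For $\alpha\ne\beta$, both $[\mathfrak k_\alpha,\mathfrak k_\beta]$ and $\mathfrak k_\alpha\mathfrak p_\beta$ lie in the sum of the spaces indexed by roots other than $\alpha$ and $\beta$.

Let $\Sigma'$ be the set of roots belonging to $J'$. Let $\mathfrak k'$ be the Lie algebra of $\Gamma'$, and $\mathfrak k''$ the complementary ideal in $\mathfrak k$.

Real rank enters only through the next lemma. It is an algebraic form of a connectivity property of isoparametric submanifolds (Heintze and Liu 1999).

**Lemma 2.** *Let $\alpha\in\Sigma'$ and $\mathfrak q=\sum_{\beta\ne\alpha}\mathfrak k_\beta$. Then $\mathfrak k=\mathfrak q+[\mathfrak q,\mathfrak q]$.*

*Proof.* Let $\eta\in\mathfrak k$ be orthogonal to the right side. Then $\eta\in\mathfrak m+\mathfrak k_\alpha$, so $[\eta,\mathfrak q]\subset\mathfrak q$. Also $\langle[\eta,\xi],\xi'\rangle=\langle\eta,[\xi,\xi']\rangle=0$ for $\xi,\xi'\in\mathfrak q$. So $\eta$ commutes with $\mathfrak q$.

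Choose $H\in\mathfrak a$ at which $\alpha$ vanishes and no other root in $\Sigma$ does. Then $\eta H=0$, so $\eta$ commutes with $\mathfrak q+\mathfrak qH$. This space is the sum of the restricted root spaces of all roots not proportional to $\alpha$. It is normalized by the remaining summands of $\mathfrak k\oplus J$, so the subalgebra it generates is an ideal.

Since $\alpha\in\Sigma'$, every simple ideal has a root in $\Sigma\setminus\{\alpha\}$. So this ideal is the whole semisimple part. Thus $\eta$ is central in it, and $\eta=0$. □

The elements of $\mathfrak a$ are commuting symmetric matrices, so their eigenvalues are linear forms on $\mathfrak a$. Include the zero form. The hyperplanes where two distinct forms agree cut $\mathfrak a$ into finitely many open cones, which we call *cells*.

On a cell $c$, the set of layers of $H$ is fixed, and each nonzero layer occurs for a length of $t$ that is linear in $H$. So (4) gives the following property.

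**(L)** *For $\gamma\in\Gamma$, the function $H\mapsto\phi(\gamma H)$ is either linear on $c$ or identically $+\infty$ on $c$.*

Roots are differences of eigenvalue forms, so they do not vanish on $c$. By (R2), the map $(\gamma,H)\mapsto\gamma H$ is a submersion from $\Gamma\times c$ to $J$.

Let $J^\circ$ be the union of all the sets $\gamma c$. Its complement is the set where the number of distinct eigenvalues, with zero adjoined, is not maximal. This is a proper $\Gamma$-invariant algebraic subset of $J$.

### 2.2 Invariance of the Domain

Let $\Omega$ be the interior of $\mathrm{dom}\,\phi$. It is a nonempty open convex cone.

**Lemma 3.** *$\Omega$ is $\Gamma'$-invariant.*

*Proof.* By (L) and the openness of submersions, a set $\gamma c$ that meets $\Omega$ lies in $\Omega$. Taking limits, one that meets $\overline\Omega$ lies in $\overline\Omega$. So $\partial\Omega\cap J^\circ$ is a union of sets $\gamma c$.

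*Step 1: normals lie in single root spaces.* Let $H\in c$, and suppose that $\gamma H\in\partial\Omega$ has a unique outer unit normal $\nu$. The form $\langle\nu,\cdot\rangle$ is nonpositive on $\gamma c$ and vanishes at $\gamma H$. So $\nu\perp\gamma\mathfrak a$.

Let $H'\in c$ and $\xi\in\mathfrak k$. If $\langle\nu,\gamma\xi H\rangle<0$, then $\gamma e^{t\xi}H\in\Omega$ for small $t>0$. Hence $\gamma e^{t\xi}H'\in\Omega$, and so $\langle\nu,\gamma\xi H'\rangle\le0$. It follows that the linear form $\xi\mapsto\langle\nu,\gamma\xi H'\rangle$ is a multiple of the nonzero form $\xi\mapsto\langle\nu,\gamma\xi H\rangle$.

By (R2), the ratio $\alpha(H')/\alpha(H)$ is then the same for all $\alpha$ such that $\nu$ has a nonzero component in $\gamma\mathfrak p_\alpha$. This holds for all $H'\in c$, and distinct roots are not proportional. So $\nu\in\gamma\mathfrak p_\alpha$ for a single $\alpha$.

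*Step 2: almost everywhere, this root is not in $\Sigma'$.* We use a density point argument of the kind used for characteristic sets (Balogh 2003). Fix $c$ and $\alpha\in\Sigma'$. On the open set $\Gamma c$, consider the smooth subbundle
$$\mathcal Q(\gamma H)=\gamma\sum_{\beta\ne\alpha}\mathfrak p_\beta .$$
It is well defined because the fibers of the submersion are cosets of the centralizer of $\mathfrak a$, which preserves each $\mathfrak p_\beta$. Its preimage in $\Gamma\times c$ is spanned by the left-invariant fields in $\mathfrak m+\mathfrak q$. By Lemma 2, the sections of $\mathcal Q$ and their brackets span $\gamma\sum_\beta\mathfrak p_\beta$.

Let $A$ be the set of points $\gamma H\in\partial\Omega\cap\Gamma c$ whose normal is unique and lies in $\gamma\mathfrak p_\alpha$. Suppose $A$ has positive surface measure. By Alexandrov's theorem (Schneider 2014, §2.6), the normal of a convex hypersurface is differentiable almost everywhere, and its derivative $N$ is symmetric on the tangent space. Choose a density point of $A$ where this holds.

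Let $V,V'$ be sections of $\mathcal Q$. Then $\langle\nu,V\rangle=0$ on $A$. Differentiating at the density point in the tangent direction $V'$ gives
$$\langle NV',V\rangle+\langle\nu,DV[V']\rangle=0 .$$
Exchanging $V$ and $V'$ and subtracting gives $\langle\nu,[V,V']\rangle=0$. Thus $\nu\perp\gamma\mathfrak p_\alpha$, a contradiction.

*Step 3: the rotation fields are tangent to the boundary.* Let $\xi\in\mathfrak k'$. The field $X\mapsto\xi X$ takes values in $J'$. By Steps 1 and 2, it is tangent to $\partial\Omega$ at almost every point of $\partial\Omega\cap J^\circ$.

Up to a set of codimension two, $J\setminus J^\circ$ is empty or a smooth $\Gamma$-invariant hypersurface. It has the same tangent plane as $\partial\Omega$ at almost every common point. So the field is tangent to $\partial\Omega$ almost everywhere.

The field is also divergence free. By the divergence theorem, $\int_\Omega f(e^{t\xi}X)\,dX$ is constant in $t$ for every test function $f$. The open convex sets $e^{t\xi}\Omega$ and $\Omega$ therefore agree almost everywhere, and so they are equal. □

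### 2.3 Invariance on One Cell

Fix a cell $c$ and a connected component $\mathcal O$ of the open set $\{\gamma:\gamma c\subset\Omega\}$. The group $\Gamma'$ is connected and normal in $\Gamma$. So, by Lemma 3, $\mathcal O$ is a union of cosets $\Gamma'\gamma=\gamma\Gamma'$.

**Lemma 4.** *There is $C\in J'$ such that $\phi-\langle C,\cdot\rangle$ is $\Gamma'$-invariant on $\mathcal Oc$.*

*Proof.* Let $\partial_\xi f(\gamma)=\frac d{dt}f(\gamma e^{t\xi})|_{t=0}$, so that $[\partial_\zeta,\partial_\eta]=\partial_{[\zeta,\eta]}$. By (L), $v_H(\gamma)=\phi(\gamma H)$ extends linearly from $H\in c$ to $H\in\mathfrak a$. Each $v_H$ is locally Lipschitz on $\mathcal O$.

Let $Z(\gamma)$ be a subgradient of $\phi$ at a point of $\gamma c$. The function $\phi-\langle Z(\gamma),\cdot\rangle$ is nonnegative, is linear on $\gamma c$, and vanishes at that point. So it vanishes on $\gamma c$, and every point of $\gamma c$ minimizes it. Hence, for almost every $\gamma$,

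$$v_H=\langle Z,\gamma H\rangle,\qquad\partial_\xi v_H=\langle Z,\gamma\xi H\rangle\qquad(H\in\mathfrak a,\ \xi\in\mathfrak k).\tag{8}$$

Since $\mathfrak a+\mathfrak k\mathfrak a=J$, these equations determine $Z$. So $Z$ is measurable and locally bounded.

From now on, derivatives are taken in the sense of distributions. For $\eta\in\mathfrak k$ and $Y\in J$, put
$$\delta(\eta,Y)=\langle\partial_\eta Z,\gamma Y\rangle .$$
By (8), $\delta(\eta,H)=0$ for $H\in\mathfrak a$. The product rule gives

$$\partial_\zeta\delta(\eta,Y)-\partial_\eta\delta(\zeta,Y)=\delta([\zeta,\eta],Y)+\delta(\eta,\zeta Y)-\delta(\zeta,\eta Y).\tag{9}$$

First take $Y=H\in\mathfrak a$ in (9). This gives $\delta(\eta,\zeta H)=\delta(\zeta,\eta H)$. For $\eta\in\mathfrak m$ it follows that $\delta(\eta,\cdot)=0$. For $\eta\in\mathfrak k_\alpha$ and $\zeta\in\mathfrak k_\beta$ it reads
$$\beta(H)\,\delta(\eta,\zeta^\sharp)=\alpha(H)\,\delta(\zeta,\eta^\sharp)\quad\text{for all }H\in\mathfrak a.$$
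If $\alpha\ne\beta$, both sides must vanish. Thus

$$\delta(\mathfrak m,J)=0,\qquad\delta(\mathfrak k_\alpha,\mathfrak p_\alpha^\perp)=0.\tag{10}$$

Next take $\eta\in\mathfrak k_\alpha$, $Y\in\mathfrak p_\alpha$ and $\zeta\in\mathfrak k_\beta$ with $\beta\ne\alpha$. By (10) and (R3), every term of (9) except the first vanishes. So $\partial_\zeta\delta(\eta,Y)=0$. If $\alpha\in\Sigma'$, Lemma 2 shows that all derivatives of $\delta(\eta,Y)$ vanish. It is therefore constant on $\mathcal O$.

Let $Z'$ be the component of $Z$ in $J'$. Together with (10), we have shown that

$$\partial_\eta Z'=\gamma\Lambda(\eta)\quad(\eta\in\mathfrak k'),\qquad\partial_\eta Z'=0\quad(\eta\in\mathfrak k''),$$

for a constant linear map $\Lambda:\mathfrak k'\to J'\cap\mathfrak a^\perp$. In particular, $Z'$ is smooth after a change on a null set.

The function $z=\gamma^{-1}Z'$ satisfies $\partial_\eta z=\Lambda(\eta)-\eta z$ for $\eta\in\mathfrak k'$. Let $w\in J'$ be the Haar average of $z$ over one coset of $\Gamma'$. Averaging this equation gives $\Lambda(\eta)=\eta w$. So all derivatives of $Z'-\gamma w$ vanish, and $Z'=C+\gamma w$ for a constant $C\in J'$.

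Finally, for $\eta\in\mathfrak k'$ we have $\gamma\eta H\in J'$, and (8) gives

$$\partial_\eta\big(v_H-\langle C,\gamma H\rangle\big)=\langle w,\eta H\rangle=-\langle\Lambda(\eta),H\rangle=0.$$

The continuous function $v_H-\langle C,\gamma H\rangle$ is thus constant on each coset of $\Gamma'$. □

### 2.4 Completion of the Proof

Let $\Omega^*$ be the set of $X\in\Omega$ with $X_a\ne0$ for every $J_a\subset J'$. It contains $\Omega\cap J^\circ$. For $X\in\Omega^*$, irreducibility shows that the differences of points of $\Gamma'X$ span $J'$. So at most one $C\in J'$ makes $\phi-\langle C,\cdot\rangle$ constant on $\Gamma'X$. By Lemma 4, such a $C(X)$ exists and is locally constant on $\Omega\cap J^\circ$.

Fix $X\in\Omega\cap J^\circ$. The subspaces $\{X_a=0\}$ have codimension at least two. So for a dense set of $Y\in\Omega\cap J^\circ$, the segment $[X,Y]$ lies in $\Omega^*$. It leaves $J^\circ$ at only finitely many points. By continuity of $\phi$, the values of $C$ on the two sides of such a point both work at that point, so they are equal.

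Hence a single $C$ works on a dense subset of $\Omega$, and by continuity on all of $\Omega$. A closed convex function is determined by its restriction to the interior of its domain. This proves the first statement.

For the second statement, let $J_a$ have real rank one, with root $\alpha$, and let $X=\gamma H$ with $H\in\mathfrak a$. Each layer $W_t(H)$ is an odd polynomial in $H$. So it lies in $J$ and commutes with $\mathfrak a$, and hence lies in $\mathfrak a$.

Each layer is obtained by applying a nondecreasing function to the eigenvalues of $H$, and $\alpha$ is a difference of eigenvalue forms. So $\alpha(W_t(H))$ does not change sign with $t$. The components $W_t(X)_a$ therefore lie on one ray, where every sublinear function is additive. This proves (4) on $J$. Outside $J$, both sides of (4) are infinite. □

## 3 Proof of Theorem 4

Let $X=UDV^T$ be a full SVD with distinct positive singular values, and suppose $\phi$ is differentiable at $X$. Put $Y=X+\nabla\phi(X)$ and $B=Y+\lambda W_0(Y)$. Then $\mathbf{Prox}_\phi(T_g(B))=X$, so $X$ solves (2). Its optimality condition is
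$$B-X=\lambda W_0(X)+\nabla\phi(X).$$
Hence $W_0(Y)=W_0(X)$. By the polar decomposition, $U^T\nabla\phi(X)V=[M,\ 0]$ with $M$ symmetric.

The derivative of $\phi(UDV^T)$ along the left-invariant field $(A,A')\in\mathfrak{so}(m)\oplus\mathfrak{so}(n)$ is $\langle[M,0],AD-DA'\rangle$. So it vanishes almost everywhere for two families of fields:

- the pairs $(A,\,(-A)\oplus0)$, for which the left block of $AD-DA'$ is skew-symmetric;
- the pairs $(0,A')$ in which the diagonal blocks of $A'$, of sizes $m$ and $n-m$, are zero.

The function is locally Lipschitz, so its distributional derivatives vanish along the Lie algebra these fields generate. If $m<n$, the second family generates $0\oplus\mathfrak{so}(n)$, and the first supplies the rest. If $m=n\ge3$, brackets of the first family span the pairs $(A,A)$. In both cases we obtain all of $\mathfrak{so}(m)\oplus\mathfrak{so}(n)$. So $\phi$ is invariant, first on a dense set and then everywhere by continuity.

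For $m<n$, the orbits are determined by the singular values. Conversely, let $\phi$ depend only on the singular values, and let $Y=T_g(B)$. Then $X=\mathbf{Prox}_\phi(Y)$ shares its singular vectors with $Y$, and $0\le\sigma_i(X)\le\sigma_i(Y)$. So $\partial\|Y\|_*\subset\partial\|X\|_*$, and
$$B-X=(B-Y)+(Y-X)\in\lambda\partial\|X\|_*+\partial\phi(X).\qquad\square$$

## 4 Proof of Corollary 1

(1) Necessity was shown before Assumption 1. Conversely, iterating the cube shows that the subspace contains $\sum_i\sigma_i^{3^k}u_iv_i^T$ for all $k\ge0$. Generalized Vandermonde matrices with distinct positive nodes are invertible, so the subspace contains all layers of its elements. Hankel matrices fail the test: the one with leading block $\left[\begin{smallmatrix}1&1\\1&0\end{smallmatrix}\right]$ and zeros elsewhere has a cube with entry $1$ in position $(2,2)$ and entry $0$ in position $(1,3)$.

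(2) Every function of the form (6) is finite.

(3) The traceless symmetric matrices form a summand of real rank $n-1\ge2$. By Theorem 2, a compatible set is invariant under conjugation by $SO(n)$. Its diagonal slice is convex and permutation invariant, and by (L) it is a union of closed cells. So the slice is defined by inequalities of the forms $\pm x_i\ge0$ and $\pm x_i\pm x_j\ge0$.

By averaging, it has an interior point $t(1,\dots,1)$. If $t=0$, the set is the whole space. If $t>0$, only the inequalities $x_i\ge0$ and $x_i+x_j\ge0$ can occur, which gives the two stated cones. If $t<0$, we get their negatives. Conversely, all five sets are closed convex cones that are preserved when an odd nondecreasing function is applied to the eigenvalues. So they contain the layers of their elements.

(4) By Theorems 1 and 2, the regularizer is an affine function plus a sublinear function $\phi_0$ that is invariant under independent rotations of the two blocks. The subspace $\{X:\phi_0(-X)=-\phi_0(X)\}$ is invariant and contains all pairs with $X_1=X_2$. By irreducibility it is the whole space, so $\phi_0$ is linear. □

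## 5 Proof of Corollary 2

Let $\phi$ be the support function of $K$, and let $\|\cdot\|_{(k)}$ be the Ky Fan $k$-norm.

Suppose $K$ is compact and universal. Fix $X=\sum_i\sigma_iE_i$ with $E_i=u_iv_i^T$, and let $Y=\sum_i(m+1-i)E_i$. Each Ky Fan norm is differentiable at $Y$. So, as $s\to\infty$,

$$\|sY-Z\|_{(k)}=s\|Y\|_{(k)}-\langle E_1+\dots+E_k,Z\rangle+o(1)$$

uniformly in $Z\in K$. Any limit point $Z$ of the common nearest points to $sY$ therefore maximizes all the forms $\langle E_1+\dots+E_k,\cdot\rangle$ over $K$. Thus $\phi(X)\ge\langle Z,X\rangle=\int_0^\infty\phi(W_t(X))\,dt$. So $\phi$ is layered, and Theorem 3 applies.

Conversely, let $K$ be compact and convex with $\phi$ layered. Let $Z$ be the Frobenius projection of $B$ onto $K$, and let $Y=B-Z$. Then $\phi(Y)=\langle Z,Y\rangle$, so $\phi(W)=\langle Z,W\rangle$ for every layer $W$ of $Y$. For $Z'\in K$ and $k=\mathrm{rank}\,W$,

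$$\|B-Z'\|_{(k)}\ge\langle B-Z',W\rangle\ge\langle Y,W\rangle=\|Y\|_{(k)}.$$

As a function of $k$, the left side is concave and nondecreasing. The right side is affine between consecutive ranks of layers, and constant beyond the largest. So the inequality holds for every $k$. By Ky Fan's dominance theorem, $Z$ is nearest to $B$ in every unitarily invariant norm. □
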